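\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\uc}{\mathrm{uc}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bp}{\overline{p}}

\title{Envy-Free Pricing Beyond Perfect Substitutes:\\ Logarithmic Hardness and a Threshold of $\ln n$ for Unique Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anshelevich, Kar and Sekar showed that envy-free revenue has a constant-factor approximation in large unit-demand markets with arbitrary demand sets, provided that the inverse demand curves are log-concave and share a peak. We show that this depends on the goods being perfect substitutes. Suppose that production is free and that all $n$ buyer types have the \emph{same} demand curve, with monopoly revenue $R$ and finite total value $W$. If each buyer needs every item in her set, the approximation threshold is $\frac{R}{W}\ln n$, unless $\mathrm{P}=\mathrm{NP}$. If the items are substitutes with a constant elasticity $1<\sigma<\infty$, the best ratio lies between $\frac{R}{\sigma W}\ln n$ and $\frac{R}{(\sigma-1)W}\ln n$, up to factors $1\pm\eps$.

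These lower bounds come from one reduction, which also settles the approximability of Unique Coverage. Given $n$ sets, it is NP-hard to tell whether some choice of items meets $(1-\eps)n$ of them exactly once, or every choice meets at most $(1+\eps)n/\ln n$ of them exactly once. A greedy algorithm always reaches $n/(1+\ln n)$. The best previous hardness factor under a standard assumption was $\log^{1-\eps}n$, by a quasi-polynomial reduction. We also obtain a threshold of $\ln m$ for pricing $m$ items for one known buyer with a monotone submodular valuation.
\end{abstract}

\section{Introduction}
If all groups of buyers in a market have the same willingness to pay, and differ only in which goods they can use, is it easy to find good prices? In \emph{envy-free pricing}~\cite{GHKKKM}, a seller posts a price for each item and every buyer receives what she likes best at those prices. Revenue maximization in this setting has long had logarithmic approximation algorithms and nearly logarithmic lower bounds~\cite{GHKKKM,CCKK}. Its difficulty has two possible sources: buyers have different values, and they want different, overlapping sets of items.

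Anshelevich, Kar and Sekar~\cite{AKS15} proposed that in a \emph{large} market one should restrict the values and leave the sets arbitrary. For unit-demand buyers whose inverse demand curves are log-concave and have a common peak, they gave a $1.88$-approximation, even with convex production costs. Their model treats the items in a buyer's set as perfect substitutes. In later work on buyers who want bundles, their guarantee acquired a factor logarithmic in the ratio of bundle sizes~\cite{AKS16}. This raises the question of how much assumptions on values can accomplish without perfect substitution.

In this paper we grant the strongest such assumption, that all buyer types have the same demand curve. We show that a logarithmic loss is still unavoidable, both for complements and for substitutes of any fixed finite elasticity. For perfect complements we find the exact leading constant for every demand curve of finite total value. The combinatorial core of these markets is the Unique Coverage problem of Demaine, Feige, Hajiaghayi and Salavatipour~\cite{DFHS}, and our main theorem determines its approximability as well.

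\subsubsection*{Our Model}
A seller has $m$ items and no production costs. There are $n$ buyer types, each a unit mass of infinitesimal buyers. A buyer of type $i$ wants one unit of a service, which she assembles from the items in a set $S_i$. Her value for the service has the same distribution for every type. We write $W$ for its mean and $R$ for the largest revenue that one posted price extracts from one type.

The ease of replacing one item by another is measured by a constant elasticity of substitution $\sigma$~\cite{DixitStiglitz}. At $\sigma=\infty$ the buyer takes the cheapest item in $S_i$, as in~\cite{AKS15}. At $\sigma=0$ she is \emph{single-minded} and needs all of $S_i$. Two examples show the range of the model.
\begin{enumerate}
\item \textbf{Advertising with Saturation}: An advertiser can reach her audience through any slot in $S_i$, but repeated impressions in one slot have diminishing returns. The slots are close substitutes, so $\sigma$ is large but finite.
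\item \textbf{Network Routes}: A customer must reserve every link on a fixed route $S_i$. The links are perfect complements, so $\sigma=0$.
\end{enumerate}
At $\sigma=\infty$ our model is trivial: posting the monopoly price on every item is optimal.

\subsection{Our Results}
We call $g(n)$ the \emph{threshold} of a problem if, for every $\eps>0$, the ratio $(1+\eps)g(n)$ is achievable in polynomial time for all large $n$, and the ratio $(1-\eps)g(n)$ is NP-hard to achieve. In Unique Coverage we are given sets $S_1,\dots,S_n$ and must choose items so that as many sets as possible contain exactly one chosen item.

Our main result is that \emph{Unique Coverage has threshold $\ln n$, and so does single-minded pricing when every buyer has the same budget} (Theorem~\ref{thm:main} and Corollary~\ref{cor:uc}). The lower bound holds on instances where almost all sets can be met exactly once. Thus a seller may be able to extract almost the whole surplus, and yet be unable to compute prices that collect noticeably more than a $1/\ln n$ fraction of it. For large constant $k$, the same reduction gives hardness $(1-\eps)\ln k$ when each set has at most $k$ items and each item lies in at most $k$ sets. It also gives a threshold of $\ln m$ for selling $m$ items to one known buyer with a monotone submodular valuation.

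We then turn to any fixed demand curve with $0<W<\infty$ and any fixed finite rational $\sigma\ge0$, $\sigma\neq1$. Up to factors $1\pm\eps$, the bounds are as follows (Corollary~\ref{cor:table}).
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Items & NP-hard to beat & Achievable\\ \hline
Perfect complements, $\sigma=0$ & $\frac{R}{W}\ln n$ & $\frac{R}{W}\ln n$\\
Complements, $0<\sigma<1$ & $\frac{R}{W}\ln n$ & $\min\{1,\frac{R}{(1-\sigma)W}\}\ln n$\\
Substitutes, $1<\sigma<\infty$ & $\frac{R}{\sigma W}\ln n$ & $\min\{1,\frac{R}{(\sigma-1)W}\}\ln n$
\end{tabular}
\end{center}
For example, single-minded buyers with linear demand give a threshold of $\frac12\ln n$. If $\sigma>1$ may grow with $n$, a constant ratio is achievable when $\sigma=\Omega(\log n)$ and is NP-hard when $\sigma=o(\log n)$. The lower bounds carry over to any class of production costs that includes zero costs. The upper bounds assume zero costs.

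The reduction rests on two ideas.
\begin{enumerate}
\item From Label Cover we obtain a random pair of sets, an \emph{anchor} and a \emph{trap}. A satisfying labeling puts weight on the anchor and usually none on the trap. If no labeling is good, then any nonnegative weighting puts essentially as much weight on the trap as on the anchor.
\item We place the traps along a random increasing chain of sets, so that the revenue from the chain telescopes to a single budget. The scales of the chain come from an index set that is independent of the Label Cover instance. Each further scale multiplies the size by only a constant. This gives both the polynomial size and the sharp constant.
\end{enumerate}

\subsection{Related Work}
Guruswami et al.~\cite{GHKKKM} gave logarithmic approximations for unit-demand pricing and for single-minded pricing with unlimited supply. Balcan, Blum and Mansour~\cite{BBM} extended the single-price analysis to general valuations. Briest and Krysta~\cite{BK} and Chalermsook et al.~\cite{CCKK,CLN} proved lower bounds, which reach $\log^{1-\eps}(m+n)$ unless NP has quasi-polynomial algorithms. Those reductions use buyers with widely different budgets. We borrow their triangular layout, in which a buyer's set contains items of her own level and of the levels on one side of it.

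Demaine et al.~\cite{DFHS} gave an $O(\log n)$-approximation for Unique Coverage and connected the problem to single-minded pricing. They proved hardness $\log^{c}n$ for some $c>0$ assuming that NP has no randomized subexponential algorithms, and $\log^{1/3-\eps}n$ assuming that random 3SAT is hard to refute. They obtained $\Omega(\log n)$ only under a special hypothesis about balanced bipartite independent sets. For sets of constant size at most $k$, Guruswami and Zhou~\cite{GZ} proved hardness $\Omega(\log k)$ from Unique Games.

The closest result to ours is that of Guruswami and Lee~\cite{GL}. They proved the $\Omega(\log k)$ bound assuming $\mathrm{P}\ne\mathrm{NP}$, and a bound of $\log^{1-\eps}n$ assuming that NP has no quasi-polynomial algorithms. We know of no earlier $\Omega(\log n)$ bound for Unique Coverage under a standard assumption. Guruswami and Trevisan~\cite{GT} gave a constant approximation when \emph{all} sets can be met exactly once, so the fraction $1-\eps$ in our main theorem cannot be raised to $1$.

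Several of our ingredients have a history. Random sets with sizes on logarithmically many scales appear in the radio broadcast lower bound of Alon et al.~\cite{ABLP} and in~\cite{DFHS}. Decoding lists of labels from a set system is familiar from Set Cover~\cite{Feige}, and limited independence is used in~\cite{GL}. Our starting point is the Label Cover theorem of Dinur and Steurer~\cite{DS}, which builds on Moshkovitz and Raz~\cite{MR}. Our algorithms are the usual greedy and single-price arguments, included in order to identify the constants.

\section{Model and Preliminaries}\label{sec:prelim}
The seller has a set $S$ of $m$ items in unlimited supply. Each type $i\in[n]=\{1,\dots,n\}$ has a nonempty demand set $S_i\subseteq S$, and several types may have the same set. For a vector $y$ indexed by items we write $y(X)=\sum_{t\in X}y_t$.

\medskip\noindent\textbf{Aggregate Demand:}
Within each type, the buyers' values are distributed as a random variable $z\ge0$ with $0<\E z<\infty$. The demand curve is $x(p)=\Pr[z\ge p]$, and
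\[
W=\E z=\int_0^\infty x(p)\,dp,\qquad R=\max_{p>0}\,p\,x(p)\le W.
\]
The maximum is attained, at a monopoly price $p^*$, because $p\,x(p)$ is upper semicontinuous and tends to zero at both ends. The case $z\equiv1$ is that of \emph{identical budgets}.

\medskip\noindent\textbf{Effective Prices and Envy-Freeness:}
Fix $\sigma\in[0,\infty)\setminus\{1\}$. The seller posts prices $p_t\in[0,\infty]$. The least cost of a unit of service for type $i$ is the usual price index
\[
\bp_i=\Big(\sum_{t\in S_i}p_t^{\,1-\sigma}\Big)^{1/(1-\sigma)} .
\]
It equals $p(S_i)$ at $\sigma=0$ and tends to $\min_{t\in S_i}p_t$ as $\sigma\to\infty$. In an envy-free allocation, with ties broken in the seller's favor, the buyers of type $i$ with $z\ge\bp_i$ each spend $\bp_i$ and the others buy nothing. Hence
\[
\text{Revenue}=\sum_{i=1}^n\bp_i\,x(\bp_i),
\]
where a type with $\bp_i=\infty$ contributes zero. The supremum of the revenue is denoted by $\OPT$, and $\OPT\le Rn$. We call a price \emph{neutral} if $p_t^{1-\sigma}=0$. A neutral item is free when $\sigma<1$ and withdrawn when $\sigma>1$.

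\medskip\noindent\textbf{Connection to Unique Coverage:}
For $X\subseteq S$ and $y\in[0,\infty)^S$, define
\[
\uc(X)=\big|\{i:|X\cap S_i|=1\}\big|,\qquad \pay(y)=\sum_{i:\,y(S_i)\le1}y(S_i).
\]
Unique Coverage asks to maximize $\uc(X)$. (This is the form used in~\cite{GL}; our sets are the elements of~\cite{DFHS}.) Single-minded pricing with identical budgets asks to maximize $\pay(y)$. If $y$ is the indicator vector of $X$, then $\pay(y)=\uc(X)$.

For a set function $f$, let $M_f(X)=\sum_{t\in X}\big(f(X)-f(X\setminus\{t\})\big)$. For the coverage function $f(X)=|\{i:X\cap S_i\neq\emptyset\}|$ we have $M_f=\uc$.

\begin{proposition}\label{prop:greedy}
Let $f$ be monotone with $f(\emptyset)=0$, and let $Z$ be a nonempty set. With $O(|Z|^2)$ evaluations of $f$ one can find $X\subseteq Z$ with $M_f(X)\ge f(Z)/(1+\ln|Z|)$. In particular, one can find $X$ with $\uc(X)\ge n/(1+\ln n)$ in polynomial time.
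\end{proposition}
\begin{proof}
Start from $Z$ and repeatedly delete an item whose removal lowers $f$ the least. Let $X_j$ be the set when $j$ items remain. Then $f(X_j)-f(X_{j-1})\le M_f(X_j)/j$. Summing over $j$ gives $f(Z)\le(1+\ln|Z|)\max_jM_f(X_j)$. For the last claim, take the coverage function and form $Z$ by picking one item from each $S_i$.
\end{proof}

\noindent\textbf{Label Cover:}
An instance consists of a bipartite multigraph $(U\cup V,E)$ without isolated vertices, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\phi:U\cup V\to\Sigma$ satisfies the edge $e=(u,v)$ if $\pi_e(\phi(u))$ is defined and equals $\phi(v)$. The \emph{value} is the largest fraction of edges satisfied by a labeling. We use the following known results.

\begin{theorem}\label{thm:lc}
It is NP-hard to distinguish value $1$ from value at most $\delta$ in each of the following cases.
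\begin{enumerate}
\item \textup{(\cite[Corollary 1.4]{DS})} The instance has size parameter $N$, with $|E|,|\Sigma|\le N$, and $\delta=(\ln N)^{-2}$.
\item \textup{(\cite{ALMSS,Raz}; see~\cite{Feige})} The number $\delta\in(0,\frac12)$ is any constant, and $|\Sigma|$ and all degrees are at most $\delta^{-c_0}$, where $c_0$ is an absolute constant.
\end{enumerate}
\end{theorem}
The Appendix covers routine points about edge weights, zero prices and numerical precision.

\section{Large Markets with Identical Budgets}\label{sec:main}
In this section we prove our main result. We construct the sets $S_i$ from a Label Cover instance and three integers: a power of two $q\ge2$, a base $b\ge3$, and a depth $h\ge1$. We describe the two building blocks first and then assemble them.

\subsection*{Anchors and Traps}
Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{q,|\Sigma|\}$ elements. Regard $\Sigma$ as a subset of $\mathbb F$, and fix a subset $F_0\subseteq\mathbb F$ of size $|\mathbb F|/q$. Let $\mathcal T$ be the multiset of the sets $\{a\in\Sigma:\mu a+\nu\in F_0\}$ for $\mu,\nu\in\mathbb F$. A uniformly random $T\in\mathcal T$ contains each label with probability $1/q$, and these events are pairwise independent. Also $|\Sigma|\le|\mathcal T|\le4\max\{q,|\Sigma|\}^2$.

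Choose an edge $e=(u,v)$ and a set $T\in\mathcal T$ uniformly and independently. The \emph{anchor} $A$ and the \emph{trap} $D$ are the following subsets of $U\times\Sigma$:
\begin{align*}
A&=\{u\}\times\Sigma,\\
D&=\{(u',a):\text{for some edge }e'=(u',v),\ \pi_{e'}(a)\text{ is undefined or lies in }T\}.
\end{align*}

\begin{lemma}\label{lem:trap}
\begin{enumerate}
\item If $\phi$ satisfies every edge and $Y=\{(u',\phi(u')):u'\in U\}$, then $|Y\cap A|=1$ always, and $\Pr[Y\cap D\ne\emptyset]=1/q$.
\item If the value is at most $\delta$, then every $Y\subseteq U\times\Sigma$ satisfies
\[\Pr[\,Y\cap A\neq\emptyset\text{ and }Y\cap D=\emptyset\,]\le q\delta.\]
\item If the value is at most $\delta$, then every $y:U\times\Sigma\to[0,\infty)$ satisfies
\[\E\big[(y(A)-y(D))^+\cdot\one\{y(A)\le1\}\big]\le3q\delta.\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The set $Y$ contains exactly one pair with first coordinate $u$. Every edge $e'=(u',v)$ has $\pi_{e'}(\phi(u'))=\phi(v)$, so $Y$ meets $D$ exactly when $\phi(v)\in T$.

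(2) Call $u\in U$ \emph{active} if $(u,a)\in Y$ for some $a$, and fix one such label $a_u$. Call an edge $e=(u,v)$ \emph{live} if $u$ is active and $\pi_e(a_u)$ is defined. For each $v$, let $\Lambda_v$ be the set of labels $\pi_e(a_u)$ over the live edges at $v$.

Give each active $u$ the label $a_u$, give each $v$ with $\Lambda_v\ne\emptyset$ a uniformly random label from $\Lambda_v$, and label the other vertices arbitrarily. A live edge at $v$ is satisfied with probability $1/|\Lambda_v|$. Therefore
\begin{equation}\label{eq:decode}
\frac1{|E|}\sum_{e=(u,v)\text{ live}}\frac1{|\Lambda_v|}\le\delta .
\end{equation}
Now suppose that $Y$ meets $A$ and misses $D$. Then $u$ is active. The edge $e$ is live, since otherwise $(u,a_u)\in D$. Moreover $T\cap\Lambda_v=\emptyset$, since a label in this intersection would put some pair $(u',a_{u'})$ in $D$. For a fixed live edge, $|T\cap\Lambda_v|$ has mean $|\Lambda_v|/q$ and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $q/|\Lambda_v|$. The claim follows from~\eqref{eq:decode}.

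(3) Form a random set $Y$ by including each pair $(u,a)$ independently with probability $1-\exp(-y_{u,a})$. For fixed $A$ and $D$,
\[
\Pr_Y[Y\text{ meets }A\text{ and misses }D]\ge\Pr_Y[Y\text{ misses }D]-\Pr_Y[Y\text{ misses }A]
=\exp(-y(D))-\exp(-y(A)).
\]
When $y(D)<y(A)\le1$, the right side is at least $(y(A)-y(D))/3$. So the left side is always at least $\frac13(y(A)-y(D))^+\one\{y(A)\le1\}$. Average over $(e,T)$ and apply part (2) to each outcome of $Y$.
\end{proof}

\subsection*{Nested Blocks}
We need a random increasing chain of sets in which each set is an unbiased sample of the next. The prefixes of a random permutation have this property, but there are too many permutations. In the following chain, for fixed $b$, the number of outcomes is linear in the size of the ground set.

Let $\Omega=\mathbb Z_b^h$. Choose a point $\rho\in\Omega$ uniformly. Independently, choose a uniformly random ordering $\tau=(\tau_1,\dots,\tau_b)$ of $\mathbb Z_b$ with $\tau_1=0$. For $1\le c\le h$ and $1\le j\le b$, define
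\[
K_{c,j}=\big\{r\in\Omega:\ r_c\in\{\rho_c+\tau_1,\dots,\rho_c+\tau_j\},\ \text{and } r_{c'}=\rho_{c'}\text{ for all }c'>c\big\}.
\]
A \emph{level} is a pair $(c,j)$ with $j\ge2$. Number the levels $1,\dots,L$ in lexicographic order, where $L=h(b-1)$. If level $\ell$ is $(c,j)$, put $K_\ell=K_{c,j}$ and $w_\ell=1/j$. Put $K_0=\{\rho\}$. The total weight of the levels is
\begin{equation}\label{eq:gamma}
\Gamma=\sum_{\ell=1}^Lw_\ell=h\sum_{j=2}^b\frac1j\ \ge\ h(\ln b-1).
\end{equation}

\begin{lemma}\label{lem:blocks}
We have $K_0\subseteq K_1\subseteq\dots\subseteq K_L$. Conditioned on the set $K_\ell$, each point of $K_\ell$ lies outside $K_{\ell-1}$ with probability exactly $w_\ell$.
\end{lemma}
\begin{proof}
Let level $\ell$ be $(c,j)$. Since $K_{1,1}=\{\rho\}$ and $K_{c,1}=K_{c-1,b}$ for $c>1$, we always have $K_{\ell-1}=K_{c,j-1}\subseteq K_\ell$.

The sequence $(\rho_c+\tau_1,\dots,\rho_c+\tau_b)$ is a uniformly random ordering of $\mathbb Z_b$, independent of $(\rho_{c'})_{c'>c}$. Knowing $K_\ell$ is the same as knowing $(\rho_{c'})_{c'>c}$ and the unordered set of the first $j$ terms of this ordering. Given this information, the $j$-th term is uniform on that set. A point $r\in K_\ell$ lies outside $K_{\ell-1}$ exactly when $r_c$ is the $j$-th term.
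\end{proof}

\subsection*{The Market and Its Properties}
The set of items is
\[
S=[L]\times\Omega\times(U\times\Sigma).
\]
A \emph{seed} $\omega=(e,T,\rho,\tau)$ determines $A$, $D$ and the blocks. For each seed $\omega$ and each level $\ell$, we create $b!\,w_\ell$ buyer types with the demand set
\[
S_{\omega,\ell}=\big(\{\ell\}\times\{\rho\}\times A\big)\ \cup\ \big([\ell-1]\times K_\ell\times D\big).
\]
Such a buyer wants one copy of the anchor on her own level, and a block of copies of the trap on every earlier level. The numbers of types and items are
\begin{equation}\label{eq:size}
n=|E|\cdot|\mathcal T|\cdot b^h\,(b-1)!\cdot b!\,\Gamma,\qquad m=L\,b^h\,|U|\,|\Sigma| .
\end{equation}
We have $m\le n$, because $|U|\le|E|$, $|\Sigma|\le|\mathcal T|$ and $L\le b!\,\Gamma$. A uniformly random type has a uniformly random seed and, independently, has level $\ell$ with probability $w_\ell/\Gamma$.

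\begin{lemma}\label{lem:yes}
If the Label Cover instance has value $1$, then $\uc(X)\ge(1-1/q)\,n$ for some $X\subseteq S$.
\end{lemma}
\begin{proof}
Take $Y$ from Lemma~\ref{lem:trap}(1) and let $X=[L]\times\Omega\times Y$. Then $X$ meets the first part of every $S_{\omega,\ell}$ exactly once. It misses the second part whenever $Y\cap D=\emptyset$, which holds for a $1-1/q$ fraction of the seeds.
\end{proof}

The next lemma is the heart of the argument. It applies to arbitrary nonnegative prices, and in particular to indicator vectors of sets.

\begin{lemma}\label{lem:no}
If the Label Cover instance has value at most $\delta$, then every $y\in[0,\infty)^S$ satisfies
\[
\pay(y)\le\Big(\frac1\Gamma+3q\delta\Big)n .
\]
\end{lemma}
\begin{proof}
We split each payment into three parts. Two of them are charged to increments of one nondecreasing sequence in $[0,1]$, and the third is small by Lemma~\ref{lem:trap}.

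For a uniformly random seed, define
\begin{align*}
f_\ell&=y([\ell-1]\times K_\ell\times D),& g_\ell&=y([\ell]\times K_\ell\times D),\\
\alpha_\ell&=y(\{\ell\}\times\{\rho\}\times A),&\beta_\ell&=y(\{\ell\}\times\{\rho\}\times D).
\end{align*}
Then $y(S_{\omega,\ell})=f_\ell+\alpha_\ell$. The blocks are nested and contain $\rho$, so
\[
0=g_0\le f_1\le g_1\le f_2\le\dots\le f_L\le g_L\qquad\text{and}\qquad g_\ell\ge f_\ell+\beta_\ell .
\]
Write $\hat s=\min\{s,1\}$, and let $P_\ell=(f_\ell+\alpha_\ell)\one\{f_\ell+\alpha_\ell\le1\}$ be the payment at level $\ell$. We claim that
\begin{equation}\label{eq:split}
P_\ell\ \le\ f_\ell\one\{f_\ell\le1\}+(\hat g_\ell-\hat f_\ell)+(\alpha_\ell-\beta_\ell)^+\one\{\alpha_\ell\le1\}.
\end{equation}
All three terms are nonnegative, so we may assume $f_\ell+\alpha_\ell\le1$. Then both indicators equal $1$ and $\hat f_\ell=f_\ell$. The number $f_\ell+\min\{\alpha_\ell,\beta_\ell\}$ is at most $g_\ell$ and at most $1$, so $\min\{\alpha_\ell,\beta_\ell\}\le\hat g_\ell-\hat f_\ell$. Since $\alpha_\ell=\min\{\alpha_\ell,\beta_\ell\}+(\alpha_\ell-\beta_\ell)^+$, inequality~\eqref{eq:split} follows.

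To bound the first term, condition on $(e,T,K_\ell)$. This fixes $f_\ell$. The difference $f_\ell-g_{\ell-1}$ is the weight of those items of $[\ell-1]\times K_\ell\times D$ whose $\Omega$-coordinate lies outside $K_{\ell-1}$. The blocks are independent of $(e,T)$, so by Lemma~\ref{lem:blocks} this difference has conditional expectation $w_\ell f_\ell$. Hence
\begin{equation}\label{eq:first}
w_\ell\,\E\big[f_\ell\one\{f_\ell\le1\}\big]=\E\big[(f_\ell-g_{\ell-1})\one\{f_\ell\le1\}\big]\le\E\big[\hat f_\ell-\hat g_{\ell-1}\big].
\end{equation}

To bound the third term, condition on $\rho$. The restriction of $y$ to $\{\ell\}\times\{\rho\}\times(U\times\Sigma)$ is then a fixed function on $U\times\Sigma$, and $(e,T)$ is still uniform. By Lemma~\ref{lem:trap}(3), the third term has expectation at most $3q\delta$.

Multiply~\eqref{eq:split} by $w_\ell$, take expectations, and sum over the levels. Using~\eqref{eq:first} for the first term and $w_\ell\le1$ for the second, we get
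\[
\sum_{\ell=1}^Lw_\ell\,\E P_\ell\le\E\sum_{\ell=1}^L\big[(\hat f_\ell-\hat g_{\ell-1})+(\hat g_\ell-\hat f_\ell)\big]+3q\delta\,\Gamma
=\E\hat g_L+3q\delta\,\Gamma\le1+3q\delta\,\Gamma .
\]
The left side equals $\Gamma\cdot\pay(y)/n$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\eps>0$, given $n$ nonempty sets over $m\le n$ items, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textbf{Yes:} Some set $X$ of items has $\uc(X)\ge(1-\eps)n$.
\item \textbf{No:} Every $y\in[0,\infty)^S$ has $\pay(y)\le(1+\eps)\,n/\ln n$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix a power of two $q\ge\max\{2,1/\eps\}$ and an integer $b\ge3$ with $\frac{\ln b+4}{\ln b-1}\le1+\eps/2$. Start from Theorem~\ref{thm:lc}(1), where we may assume that $N$ is large, and take $h=\lceil\ln N\rceil$. Then $|E|\,|\mathcal T|\le4N^3$, and~\eqref{eq:size} gives
\[
\ln n\le3\ln N+h\ln b+\ln h+O_b(1)\le h(\ln b+4).
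\]
Thus $n$ is polynomial in $N$, and the construction takes deterministic polynomial time.

If the value is $1$, Lemma~\ref{lem:yes} gives the Yes case. If the value is at most $\delta=(\ln N)^{-2}$, then by~\eqref{eq:gamma},
\begin{equation}\label{eq:final}
\Big(\frac1\Gamma+3q\delta\Big)\,h(\ln b+4)\le\frac{\ln b+4}{\ln b-1}+3q\delta h(\ln b+4)\le1+\eps
\end{equation}
for large $N$, because $\delta h\to0$. Lemma~\ref{lem:no} gives the No case.
\end{proof}

\begin{corollary}\label{cor:uc}
Unique Coverage with $n$ sets has threshold $\ln n$. So does single-minded pricing with unlimited supply and $n$ buyers who have identical budgets.
\end{corollary}
\begin{proof}
We have $\max_X\uc(X)\le\sup_y\pay(y)\le n$. Theorem~\ref{thm:main} therefore gives the lower bound for both problems, and Proposition~\ref{prop:greedy} gives the upper bound for both.
\end{proof}

\subsection{Small Demand Sets}
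With constant depth, the construction yields sparse instances.

\begin{theorem}\label{thm:sparse}
For every $\eps>0$ and every sufficiently large constant $k$, Theorem~\ref{thm:main} holds with $\ln k$ in place of $\ln n$, on instances in which every set has at most $k$ items and every item lies in at most $k$ sets.
\end{theorem}
\begin{proof}
Keep $q$ and $b$ as before, and let $h=\lfloor\ln k/\ln(2b)\rfloor$. Use Theorem~\ref{thm:lc}(2) with $\delta=h^{-2}$, so that the degrees and the alphabet size are at most $Q=h^{2c_0}$. Each demand set has at most $Q+Lb^hQ^2$ items. An item $(\ell,r,u,a)$ lies in a demand set only if the edge of its seed ends at a neighbor of $u$. There are at most $Q^2$ such edges, and each accounts for $n/|E|$ types. By~\eqref{eq:size}, both counts are at most $b^hh^{O(1)}\le(2b)^h\le k$ when $k$ is large.

For large $k$ we also have $\ln k\le(h+1)\ln(2b)\le h(\ln b+4)$, and~\eqref{eq:final} holds because $\delta h=1/h$. Lemmas~\ref{lem:yes} and~\ref{lem:no} finish the proof.
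\end{proof}

The constant is again sharp. Let $s_0=1/(k\ln k)$, draw $s\in[s_0,1]$ with density proportional to $1/s$, and choose each item independently with probability $s$. A set of size $j\le k$ is met exactly once with probability $(1-s_0)^j/\ln(1/s_0)\ge(1-o(1))/\ln k$.

\subsection{A Single Submodular Buyer}
The lower bound persists without complements and without any differences between buyers. Consider one buyer with a known monotone submodular valuation $f$ on $m$ items, with $f(\emptyset)=0$. She buys a set maximizing $f(X)-p(X)$, with ties broken in the seller's favor.

\begin{corollary}\label{cor:single}
Item pricing for one such buyer has threshold $\ln m$. The algorithm uses only value queries, and the lower bound holds for explicitly given coverage functions.
\end{corollary}
\begin{proof}
The optimal revenue is $\max_XM_f(X)$, as observed by Maehara et al.~\cite{MKSTK}. Indeed, if the buyer takes $X$, then $p_t\le f(X)-f(X\setminus\{t\})$ for each $t\in X$. Conversely, charge exactly these prices on $X$ and withdraw the other items. By submodularity, adding an item of $X$ to a subset of $X$ never lowers her utility, so $X$ is an optimal purchase.

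Proposition~\ref{prop:greedy} now gives revenue at least $f(S)/(1+\ln m)$, and no prices earn more than $f(S)$. For the coverage function of the sets in Theorem~\ref{thm:main}, we have $M_f=\uc$ and $\ln m\le\ln n$. This gives the lower bound.
\end{proof}

\section{General Demand Curves and Imperfect Substitutes}\label{sec:ces}
We now drop the assumptions that buyers are single-minded and have one value. The demand sets stay the same. The reason they remain hard is that the No case forces the numbers $y(S_i)$ to be widely dispersed, whatever $y$ is.

\begin{lemma}\label{lem:layer}
Suppose that $\pay(y)\le\gamma n$ for all $y\in[0,\infty)^S$. Then for every such $y$ and every nonincreasing integrable $\psi:[0,\infty)\to[0,\infty)$,
\[
\sum_{i=1}^ny(S_i)\,\psi(y(S_i))\le\gamma n\int_0^\infty\psi(s)\,ds .
\]
\end{lemma}
\begin{proof}
Applying the hypothesis to $y/\theta$ gives $\sum_{i:\,y(S_i)\le\theta}y(S_i)\le\gamma n\theta$ for $\theta>0$. This also holds for $\theta=0$. For $c>0$, let $\theta_c$ be the measure of $\{s:\psi(s)>c\}$. This set is contained in $[0,\theta_c]$, so
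\[
\sum_iy(S_i)\one\{\psi(y(S_i))>c\}\le\gamma n\,\theta_c .
\]
Integrate over $c$ and use $\int_0^\infty\theta_c\,dc=\int_0^\infty\psi$.
\end{proof}

For example, let $\kappa\ge1$ and take $\psi(s)=\min\{1,1/s\}\one\{s\le\kappa\}$. The lemma says that at most $(1+\ln\kappa)\gamma n$ of the sets have $1\le y(S_i)\le\kappa$.

\begin{theorem}\label{thm:ces}
For every $\eps>0$, given the demand sets of $n$ types, it is NP-hard to distinguish the following cases. Each case holds simultaneously for all common demand curves with $0<W<\infty$ and all $\sigma\in[0,\infty)\setminus\{1\}$.
\begin{itemize}
\item \textbf{Yes:} $\OPT\ge(1-\eps)Rn$.
\item \textbf{No:} $\OPT\le(1+\eps)\max\{1,\sigma\}\,Wn/\ln n$.
\end{itemize}
On the instances of Theorem~\ref{thm:sparse}, the same holds with $\ln k$ in place of $\ln n$.
\end{theorem}
\begin{proof}
Use the sets of Theorem~\ref{thm:main} or Theorem~\ref{thm:sparse}. In the Yes case, post $p^*$ on $X$ and the neutral price elsewhere. Every type with $|X\cap S_i|=1$ has $\bp_i=p^*$ and pays $R$.

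In the No case, $\pay(y)\le\gamma n$ for all $y$, where $\gamma$ is $(1+\eps)/\ln n$ or $(1+\eps)/\ln k$. We claim that every price vector satisfies
\begin{equation}\label{eq:unit}
\sum_i\bp_i\one\{\bp_i\le1\}\le\max\{1,\sigma\}\,\gamma n .
\end{equation}
Put $y_t=p_t^{1-\sigma}$. If $y_t=\infty$, every type that wants $t$ contributes zero, so giving $t$ the neutral price cannot lower the left side. We may thus assume that $y$ is finite. Write $s=y(S_i)$, so that $\bp_i=s^{1/(1-\sigma)}$.

If $\sigma<1$, then $\bp_i\le1$ means $s\le1$, and in that case $\bp_i\le s$. The left side of~\eqref{eq:unit} is at most $\pay(y)\le\gamma n$.

If $\sigma>1$, then $\bp_i\le1$ means $s\ge1$. In that case $\bp_i=s\,\psi(s)$ for $\psi(s)=\min\{1,s^{-\sigma/(\sigma-1)}\}$. Since $\int_0^\infty\psi=1+(\sigma-1)=\sigma$, Lemma~\ref{lem:layer} gives~\eqref{eq:unit}.

Finally, $\bp_i$ is homogeneous of degree one in the prices. For a value $z>0$, applying~\eqref{eq:unit} to $p/z$ gives $\sum_i\bp_i\one\{\bp_i\le z\}\le z\max\{1,\sigma\}\gamma n$. This is trivial for $z=0$. The expectation of the left side over $z$ is the revenue, and $\E z=W$.
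\end{proof}

\section{Efficient Pricing with a Single Price}\label{sec:alg}
Both of our algorithms post one price on some of the items and the neutral price on the rest. Throughout this section, $Z$ is formed by picking one item from each $S_i$, and $k_i=|Z\cap S_i|$. Thus $1\le k_i\le n$.

\begin{theorem}\label{thm:alg}
Fix $\eps>0$, a common demand curve with $0<W<\infty$, and a rational $\sigma\in[0,\infty)\setminus\{1\}$. For all sufficiently large $n$, one can compute in polynomial time prices with revenue at least
\[
(1-\eps)\max\{R,\ |1-\sigma|\,W\}\,\frac{n}{\ln n}.
\]
\end{theorem}
\begin{proof}
For the first bound, post $p^*$ on the set $X$ of Proposition~\ref{prop:greedy}. This earns at least $Rn/(1+\ln n)$.

For the second bound, post a price $p$ on $Z$. Then $\bp_i=c_ip$ with $c_i=k_i^{1/(1-\sigma)}$. The numbers $\ln c_i$ lie in an interval of length $\ln n/|1-\sigma|$. Let $\eta>0$, and choose constants $0<p_-<p_+$ with $\int_{p_-}^{p_+}x(s)\,ds\ge(1-\eta)W$. There is an interval $I$ of length
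\[
|I|=\frac{\ln n}{|1-\sigma|}+\ln\frac{p_+}{p_-}
\]
such that every $c_ip$ sweeps through $[p_-,p_+]$ as $\ln p$ ranges over $I$. If $\ln p$ is uniform on $I$, then each type pays
\[
\E\big[c_ip\;x(c_ip)\big]\ge\frac1{|I|}\int_{p_-}^{p_+}x(s)\,ds\ge\frac{(1-\eta)W}{|I|}.
\]
Rounding $p$ down to a power of $1+\eta$ loses at most a factor $1+\eta$, because $x$ is nonincreasing. So it suffices to try $O(\log n)$ prices and keep the best. Taking $\eta$ small and $n$ large proves the bound.
\end{proof}

Since $\OPT\le Rn$, Theorems~\ref{thm:ces} and~\ref{thm:alg} yield the table in the Introduction.

\begin{corollary}\label{cor:table}
Under the assumptions of Theorem~\ref{thm:alg}, the ratio $(1+\eps)\min\{1,\frac{R}{|1-\sigma|W}\}\ln n$ is achievable for large $n$, and the ratio $(1-\eps)\frac{R}{\max\{1,\sigma\}W}\ln n$ is NP-hard. In particular, the threshold is $\frac RW\ln n$ when $\sigma=0$. It is $\ln n$ when $\sigma<1$ and budgets are identical.
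\end{corollary}

Finally, we determine how close to perfect the substitution must be for a constant ratio.

\begin{corollary}
Fix a common demand curve with $0<W<\infty$, and let $\sigma=\sigma(n)>1$ be rational and efficiently computable. If $\sigma=\Omega(\log n)$, revenue has a polynomial-time constant-factor approximation. If $\sigma=o(\log n)$, it has none unless $\mathrm P=\mathrm{NP}$.
\end{corollary}
\begin{proof}
Posting $p^*$ on $Z$ gives $n^{-1/(\sigma-1)}p^*\le\bp_i\le p^*$, so each type pays at least $n^{-1/(\sigma-1)}R$. This is $\Omega(R)$ when $\sigma=\Omega(\log n)$. The second claim follows from Theorem~\ref{thm:ces}, whose instances do not depend on $\sigma$.
\end{proof}

\section{Conclusion}
For unit-demand buyers, regular demand curves with a common peak make large markets tractable however the demand sets overlap~\cite{AKS15}. With complements, or with substitutes of any fixed finite elasticity, the overlaps alone force a logarithmic loss, even when every type has the same curve. We determined the exact threshold for Unique Coverage, for single-minded buyers with a common demand curve, and for one submodular buyer. Two questions remain. For $\sigma>0$ our leading constants do not match in general; for substitutes they differ by a factor of at most $\sigma/(\sigma-1)$. We also do not know how convex production costs change the constants.

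\appendix
\section{Details from Sections~\ref{sec:prelim} and~\ref{sec:alg}}

\noindent\textbf{Edge Weights:}
Corollary 1.4 of~\cite{DS} states that, for every constant $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\log N_0)^{-c}$ on instances of size $N_0$ with alphabet size at most $N_0$. That paper allows weighted edges. Take $c=3$, normalize the weights to sum to one, and replace an edge of weight $w$ by $\lceil wN_0^2\rceil$ parallel edges. Then delete isolated vertices. Value $1$ is preserved, and any value grows by at most $1/N_0$. For large $N_0$ this gives Theorem~\ref{thm:lc}(1) with $N=2N_0^2$.

\medskip\noindent\textbf{Zero Prices:}
When $0<\sigma<1$ and some item is free, the cost $\bp_i$ is an infimum that no finite basket need attain. This does not affect our results. Divide all positive prices by $1+\eta$, and raise the zero prices to a sufficiently small positive number. Every finite positive $\bp_i$ moves into $[\bp_i/(1+\eta),\bp_i]$, so the revenue falls by at most a factor $1+\eta$.

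\medskip\noindent\textbf{Precision of the Algorithms:}
The price $p^*$ may be replaced by a fixed rational number in $[p^*/(1+\eta),p^*]$. In the second algorithm of Theorem~\ref{thm:alg}, fix a nonincreasing rational step function $0\le\tilde x\le x$ with $\int_{p_-}^{p_+}\tilde x\ge(1-2\eta)W$, and compute rationals $\tilde c_i\in[c_i,(1+\eta)c_i]$. The averaging argument applies to the objective $\sum_i\tilde c_ip\,\tilde x(\tilde c_ip)$, with $I$ longer by at most $\eta$. The true revenue is at least this objective divided by $1+\eta$.

\medskip\noindent\textbf{From Prices to a Decision:}
An algorithm that outputs prices can be used to decide the gap problem without evaluating the demand curve. Let $y_t=p_t^{1-\sigma}$, with infinite entries replaced by zero. The proofs of Lemma~\ref{lem:layer} and Theorem~\ref{thm:ces} use the bound on $\pay$ only at positive multiples of $y$. Hence, if $p$ earns more than $(1+\eta)\max\{1,\sigma\}W\gamma n$, then $\pay(y/\theta)>(1+\eta)\gamma n$ for some $\theta>0$. Round each $y_t$ down by a factor of at most $1+\eta$ to obtain $\tilde y$. Then $\pay(\tilde y/\theta)>\gamma n$, and the best $\theta$ is one of the $n$ numbers $\tilde y(S_i)$. This can be checked in polynomial time, and it rules out the No case.

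\end{document}
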